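\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\bt}{\bm\theta}

\begin{document}

\title{Sharp thresholds for Bayesian two-step estimation in large nonlinear networks of differential equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two-step methods fit the solution of a system of ordinary differential equations nonparametrically and then match derivatives. Their main attraction is that they can be applied to very large systems. We determine how large a nonlinear system can be learned, by these methods or by any other. Each of $d$ equations is driven by $s\ge2$ unknown, randomly chosen coordinates through an arbitrary analytic interaction which is monotone in each of them. One trajectory is observed with noise at $n$ time points. The answer depends on a single number $H_n$, the small ball exponent of a typical coordinate. When $H_n$ is above $s\log d$, the two-step posterior identifies almost every equation, and a Bernstein--von Mises theorem holds for identifiable parameters. When $H_n$ is below $s\log d$, no procedure finds a positive fraction of the edges. For $s\geq 3$, recovery of the whole network has its own sharp threshold at $(s+1)\log d$. We then prove a rigidity theorem: $H_n$ is of exact order $(\log n)^2$ unless a change of the state variable makes the system linear, in which case it is smaller by a factor of order $\log\log n$. Thus every genuinely nonlinear network of this kind needs $\exp\{\Theta(\sqrt{\log d})\}$ time points, and is strictly easier to learn than any linear one. No eigenvalue or incoherence condition is assumed for recovery.
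\end{abstract}

\tableofcontents

\section{Introduction}

Consider $d$ regression functions on $[0,1]$ which are linked by the ordinary differential equations (ODEs)
\begin{equation}\label{ode}
\frac{df_j(t)}{dt}=F\bigl(f_j(t),\bm f_{S_j}(t),\bt_j\bigr),\qquad f_j(0)=\xi_j,\qquad j=1,\ldots,d.
\end{equation}
Here $F$ is known, $S_j$ is a small unknown set of coordinates which act on the $j$th one, and $\bt_j$ is an unknown parameter. An example is the Lotka--Volterra community
\[
f_j'=f_j\Bigl(b_j+a_{jj}f_j+\sum_{u\in S_j}a_{ju}f_u\Bigr).
\]
Another is the regulatory network $f_j'=b_j+a_{jj}f_j+\sum_{u\in S_j}a_{ju}\phi(f_u)$ with a saturating response $\phi$. In genetics $d$ may be in the thousands, and the sets $S_j$ have to be inferred from a noisy time course.

The two-step method of \citet{varah1982} smooths the data and then chooses the parameter for which the smoothed curves best satisfy the equations. For fixed $d$, its $\sqrt n$-consistency was studied by \citet{brunel2008}, \citet{gugushvili2012} and \citet{dattner2015}. \citet{bhaumik2015} applied the second step to draws from a nonparametric posterior and obtained a Bernstein--von Mises theorem for the induced distribution. They motivated the construction by the cost of likelihood methods in high-dimensional systems. Indeed, the second step separates into $d$ small problems \citep{voit2004}. Their theory, however, keeps $d$ fixed. It leaves open how large $d$ may be, and whether anything is lost by treating the equations separately.

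Penalized two-step methods for large $d$ were proposed by \citet{lu2011}, \citet{henderson2014} and \citet{wu2014}. \citet[Theorem 2]{chen2017} proved exact recovery of additive networks with $\log d$ growing as a power of $n$, and \citet{dai2022} proved selection consistency in a model with interactions. Results of this type assume eigenvalue and incoherence conditions on the regressors. In \eqref{ode} the regressors are the trajectories themselves, so it is not clear when such conditions hold.

Other work points to obstacles. Identifiability from one trajectory was studied for linear systems by \citet{stanhope2014}, \citet{qiu2022} and \citet{casolo2025}, and for nonlinear systems by \citet{angulo2017} and \citet{boulle2026}. \citet{qiu2022} showed that conditioning deteriorates with the dimension, and \citet{prasse2022} observed that very different networks can produce nearly equal trajectories. These papers do not determine the required sample size. Such results are available for stochastic differential equations \citep{bento2010,bento2011}, where the driving noise keeps exciting the system. To our knowledge, neither a sharp lower bound nor a guarantee free of design conditions has been obtained for large nonlinear deterministic networks.

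In this paper we obtain both, for random networks with a general analytic $F$. We show that the two-step posterior succeeds right up to the information-theoretic limit, and that beyond this limit almost nothing can be recovered. A similar all-or-nothing transition is known in sparse regression with Gaussian design \citep{gamarnik2017,reeves2019}. We also find the order of the limit for every $F$ and show that only two orders occur.

The main difficulty is that the law of a nonlinear trajectory is not explicit. Two arguments replace explicit calculation. The first uses the branching of the network to show that most of this law sits on small balls of nearly maximal mass, which makes the threshold sharp. The second shows that any nonlinearity doubles the number of Taylor coefficients that can be varied freely, within a few generations of the network. If the doubling fails, $F$ satisfies differential identities which force it to be linearizable. This resembles the dichotomy of \citet{elekes2000} between expansion and hidden additive structure, although their results are not used. The entropy bounds for analytic functions go back to \citet{kolmogorov1959}, and the combination of polynomial approximation with B\'ezout's theorem is in the spirit of \citet{yomdin1987}.

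Section 2 sets out the model and the prior, and Section 3 states the main results. Section 4 treats recovery of the entire network, and Section 5 gives examples. The theorems are proved in Section 6 from lemmas collected in Section 7.

\section{Notations, model assumptions and prior specification}

For a function $g$ on $[0,1]$, let $\|g\|$ be the supremum norm, which is also the norm used for balls of functions. Let $\|g\|_w^2=\int_0^1g^2w$, where $w(t)=t(1-t)$, and let $[g]_k=g^{(k)}(0)/k!$. We write $F=F(y_0,\ldots,y_s,\bt)$, with partial derivatives $F_i=\partial F/\partial y_i$, $F_{ik}=\partial^2F/\partial y_i\partial y_k$ and gradient $\bm F_\theta$ in $\bt$. The letters $c$ and $C$ denote positive constants which depend only on the model and may change from line to line. Limits are taken as both $n$ and $d$ tend to infinity.

Each $S_j$ is a subset of $\{1,\ldots,d\}\setminus\{j\}$ of fixed, known size $s\ge2$. Its elements, listed in increasing order, are the \emph{parents} of the node $j$. The graph $G$ has an edge $u\to j$ when $u\in S_j$. We call $(\xi_j,\bt_j)$ the \emph{mark} of $j$. Let $\Theta\subset\mathbb R^p$ be compact and let $I$ be a compact interval. We assume the following throughout.
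\begin{itemize}
\item[(A1)] $F$ is real analytic in a neighborhood of $I^{s+1}\times\Theta$.
\item[(A2)] There are closed intervals $I_0\subseteq I_t\subseteq I$, $t\in[0,1]$, with this property. If $\bt\in\Theta$, $y(0)\in I_0$ and $g_1,\ldots,g_s$ are continuous with $g_i(t)\in I_t$, then the solution of $y'=F(y,g_1,\ldots,g_s,\bt)$ exists on $[0,1]$ and satisfies $y(t)\in I_t$.
\item[(A3)] $F_1,\ldots,F_s$ do not vanish on $I^{s+1}\times\Theta$.
\item[(A4)] All the $S_j$, $\xi_j$ and $\bt_j$ are independent. Each $S_j$ is uniformly distributed, the $\xi_j$ have a common bounded density on $I_0$, and the $\bt_j$ have a common law $\nu$ on $\Theta$.
\end{itemize}
Condition (A2) excludes blow-up. Condition (A3) says that each parent either activates or inhibits. The law $\nu$ is arbitrary and may be a point mass. The observations are
\begin{equation}\label{data}
Y_{l,j}=f_j(t_l)+\varepsilon_{l,j},\qquad t_l=\frac{2l-1}{2n},\qquad l=1,\ldots,n,\quad j=1,\ldots,d,
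\end{equation}
where the errors are independent $N(0,\sigma^2)$ variables, independent of the network, and $\sigma>0$ is known. The symbols $\Prob$ and $\E$ refer to the network and the errors jointly.

The system \eqref{ode} can also be run on the infinite tree in which every node has $s$ parents of its own, with independent marks as in (A4); see Lemma \ref{l:traj}. Let $Q$ be the law of the trajectory $f_o$ at the root $o$. Define
\begin{equation}\label{H}
\cH(L)=-\log\sup_{h\in C[0,1]}Q\{g:\|g-h\|\le e^{-L}\},\qquad H_n=\cH\bigl(\tfrac12\log n\bigr).
\end{equation}
Neither $Q$ nor $H_n$ depends on $d$.

We use the spline prior of \citet{bhaumik2015}, with growing order and no interior knots. Let $m=\lceil(\log n)^2\rceil$, let $N_1,\ldots,N_m$ be the B-splines of order $m$ on $[0,1]$, which span the polynomials of degree less than $m$, and let $\bm X_n=(N_k(t_l))_{l,k}$. The coefficient vectors $\bm\beta_j$ have independent $N(\bm0,n\sigma^2(\bm X_n^T\bm X_n)^{-1})$ priors. With $c_n=n/(n+1)$, their posteriors are independent and
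\[
\bm\beta_j\mid\bm Y\sim N\bigl(c_n(\bm X_n^T\bm X_n)^{-1}\bm X_n^T\bm Y_{,j},\ c_n\sigma^2(\bm X_n^T\bm X_n)^{-1}\bigr).
\]
Let $f_j^*=\sum_k\beta_{jk}N_k$ denote a posterior draw. For a vector of curves $\bm g$, put
\[
R_{\bm g,j}(S,\bm\eta)=\|g_j'-F(g_j,\bm g_S,\bm\eta)\|_w,\qquad (S_j^*,\bt_j^*)=\arg\min_{S,\bm\eta}R_{\bm f^*,j}(S,\bm\eta).
\]
The minimum is over $\bm\eta\in\Theta$ and sets $S\not\ni j$ of size $s$, with ties broken measurably. To define it for all draws, we extend $F$ from a neighborhood of $I^{s+1}\times\Theta$ to a smooth function with bounded derivatives. The conditional law $\Pi(\cdot\mid\bm Y)$ of $(S_j^*,\bt_j^*)_{j\le d}$ is the \emph{two-step posterior}. It does not use the distributions in (A4).

\section{Main results}

Our first result locates the limit of network recovery and shows that the two-step posterior attains it.

\begin{theorem}\label{t:threshold}
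Fix $\delta>0$.
\begin{itemize}
\item[(a)] If $H_n\ge(s+\delta)\log d$, then $\max_j\E\,\Pi(S_j^*\ne S_j\mid\bm Y)\to0$.
\item[(b)] If $H_n\le(s-\delta)\log d$, then $\max_j\sup_{\hat u}\Prob(\hat u\in S_j)\to0$. The supremum is over all rules which name one node on the basis of $\bm Y$, all the marks, and all the sets $S_i$ with $i\ne j$.
\end{itemize}
\end{theorem}

\begin{remark}
In case (a), a posterior draw gives the correct parents to all but a vanishing fraction of the nodes. In case (b), any estimated graph with $s$ parents per node contains a vanishing fraction of the true edges. Hence the full likelihood, even combined with knowledge of the rest of the system, does not improve the threshold. One draw from the two-step posterior needs at most $d^{s+1}$ minimizations in $p$ variables and no numerical solution of \eqref{ode}.
\end{remark}

We next find the size of $H_n$. Call the model \emph{linearizable} if there is a function $\psi$, analytic near $I$ and with $\psi'>0$, such that
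\begin{equation}\label{lin}
\psi'(y_0)F(\bm y,\bt)=b(\bt)+\sum_{i=0}^sa_i(\bt)\psi(y_i)
\end{equation}
for all $\bt$ in the support of $\nu$. This says that the functions $\psi(f_j)$ solve a linear system.

\begin{theorem}\label{t:rigid}
If the model is not linearizable, then for all large $n$,
\[
c(\log n)^2\le H_n\le C(\log n)^2.
\]
If it is linearizable, then $H_n=(1+o(1))(\log n)^2/(8\log\log n)$.
\end{theorem}

The two theorems together give the number of time points required.

\begin{corollary}
For every model which is not linearizable, there are constants $0<c<C$ such that conclusion (a) of Theorem \ref{t:threshold} holds when $n\ge\exp(C\sqrt{\log d})$, and conclusion (b) holds when $n\le\exp(c\sqrt{\log d})$. For a linearizable model, the transition is at the larger value $\log n=(2+o(1))\sqrt{s\log d\,\log\log d}$.
\end{corollary}

\begin{remark}
The dimension can therefore exceed every power of $n$, but not $\exp\{C(\log n)^2\}$. In particular, design conditions which guarantee recovery when $\log d$ is a power of $n$ can hold only with vanishing probability under (A1)--(A4). The obstruction is not caused by the randomness of the marks. The proof shows that for $\log d\ge C(\log n)^2$, conclusion (b) holds for arbitrary fixed marks and arbitrary design points in $[0,1]$.
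\end{remark}

\begin{remark}
We do not show that $H_n/(\log n)^2$ converges in the nonlinear case. Theorem \ref{t:threshold} is sharp whether or not it does.
\end{remark}

For inference on $\bt_j$ we need the analog of the identifiability conditions of \citet{bhaumik2015}. Evaluating $\bm F_\theta$ and $F_i$ along $(f_j,\bm f_{S_j},\bt_j)$, let $\bm J_j=\int_0^1\bm F_\theta\bm F_\theta^Tw$.
\begin{itemize}
\item[(A5)] On the infinite tree, almost surely, $\bt_o$ is an interior point of $\Theta$, it is the only zero of $R_{\bm f,o}(S_o,\cdot)$, and $\bm J_o$ is nonsingular.
\end{itemize}
This condition involves only the true parents of one node. Let $u_0=j$ and let $u_1,\ldots,u_s$ be the parents of $j$. When $\bm J_j$ is invertible, define
\[
\bm A_0=-\bm J_j^{-1}\{(w\bm F_\theta)'+wF_0\bm F_\theta\},\qquad \bm A_i=-\bm J_j^{-1}wF_i\bm F_\theta\quad(1\le i\le s),
\]
\[
\bm\mu_n=n^{-1/2}\sum_{i=0}^s\sum_{l=1}^n\bm A_i(t_l)\varepsilon_{l,u_i},\qquad \bm\Sigma=\sum_{i=0}^s\int_0^1\bm A_i\bm A_i^T.
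\]

\begin{theorem}\label{t:bvm}
Assume (A5) and $H_n\ge(s+\delta)\log d$. Then for any deterministic choice of $j$,
\[
\sup_{B\ \mathrm{convex}}\bigl|\Pi\bigl(S_j^*=S_j,\ \sqrt n(\bt_j^*-\bt_j)\in B\mid\bm Y\bigr)-N(\bm\mu_n,\sigma^2\bm\Sigma)(B)\bigr|=o_P(1).
\]
Given the network, $\bm\mu_n$ is centered normal with dispersion matrix $\sigma^2\bm\Sigma+o_P(1)$.
\end{theorem}

Thus equal tailed credible intervals for the components of $\bt_j$ have asymptotically correct coverage in the whole range of Theorem \ref{t:threshold}(a), and the search for the parents has no first order cost.

\section{Extension}

Theorem \ref{t:threshold} allows errors at a vanishing fraction of the nodes. If no error is allowed, the threshold moves, and the two-step posterior again attains it. Let $G^*$ be the graph with parent sets $S_1^*,\ldots,S_d^*$.

\begin{theorem}\label{t:exact}
Fix $\delta>0$.
\begin{itemize}
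\item[(a)] If $s\ge3$ and $H_n\ge(s+1+\delta)\log d$, then $\E\,\Pi(G^*\ne G\mid\bm Y)\to0$.
\item[(b)] If $s\ge 2$ and $H_n\le(s+1-\delta)\log d$, then $\Prob(\hat G=G)\to0$ for every estimator $\hat G$ based on $\bm Y$ and the marks.
\end{itemize}
\end{theorem}

\begin{remark}
The condition $s\ge3$ in (a) is used to handle nodes near short cycles. We make no claim of exact recovery for $s=2$.
\end{remark}

\section{Examples}

Differentiating \eqref{lin} shows that a linearizable model satisfies
\begin{equation}\label{test}
\frac{F_{0i}}{F_i}=-\frac{\psi''}{\psi'}(y_0),\qquad \frac{F_{ii}}{F_i}=\frac{\psi''}{\psi'}(y_i),\qquad 1\le i\le s.
\end{equation}
In the examples, $\bt=(b,a_0,\ldots,a_s)$ ranges over a compact set on which $a_1,\ldots,a_s$ do not vanish.

\emph{Case 1: Lotka--Volterra communities.} Let $F=y_0(b+\sum_{i=0}^sa_iy_i)$ and $I_0=[\alpha,\beta]$ with $\alpha>0$. Suppose that $a_0+\sum_{i\ge1}\max(a_i,0)\le0$ on $\Theta$. Then (A1)--(A3) hold with $I_t=[\alpha e^{-Ct},\beta e^{\bar bt}]$, where $\bar b=\max_\Theta|b|$. Since $F_{0i}/F_i=1/y_0$ and $F_{ii}=0$, \eqref{test} fails. Hence $H_n\asymp(\log n)^2$.

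\emph{Case 2: additive regulatory networks.} Let $F=b+a_0y_0+\sum_{i\ge1}a_i\phi(y_i)$, where $\phi$ is bounded and analytic on $\mathbb R$ with $\phi'>0$, for instance $\phi=\tanh$. Conditions (A1)--(A3) hold with exponentially growing intervals. Here $F_{0i}=0$ and $F_{ii}\not\equiv0$, so again $H_n\asymp(\log n)^2$.

\emph{Case 3: Gompertz communities.} Let $F=y_0(b+\sum_{i=0}^sa_i\log y_i)$ and $I_0\subset(0,\infty)$. This model is linearizable with $\psi=\log$. For large $d$ it needs more time points than the models of Cases 1 and 2.

\section{Proofs}

The proof of Theorem \ref{t:rigid} does not use the other theorems. Together with Lemma \ref{l:flat}(a), it gives
\begin{equation}\label{reg}
\frac{cL^2}{\log L}\le\cH(L)\le CL^2,\qquad \cH(L+O(\log L))+O(L\log^2L)=(1+o(1))\cH(L)
\end{equation}
as $L\to\infty$. We use these relations in the other proofs.

\begin{proof}[Proof of Theorem \ref{t:threshold}]
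(a) By \eqref{reg}, $\log d\le C(\log n)^2$. Let $\epsilon_n=n^{-1/2}(\log n)^8$. By Lemma \ref{l:first}, with probability tending to one under the joint law of the network, the data and the draw,
\begin{equation}\label{unif}
\sup_{j,S,\bm\eta}|R_{\bm f^*,j}(S,\bm\eta)-R_{\bm f,j}(S,\bm\eta)|\le C\epsilon_n.
\end{equation}
Since $R_{\bm f,j}(S_j,\bt_j)=0$, this implies $R_{\bm f,j}(S_j^*,\bt_j^*)\le2C\epsilon_n\le e^{-L}$ for all $j$, where
\[
L=\min\{-\log(2C\epsilon_n),(\log d)^{2/3}\}.
\]
If the first term is the minimum, then $\cH(L)=(1+o(1))H_n$. Otherwise $\cH(L)/\log d\to\infty$. Summing the bound of Lemma \ref{l:false} over the false parent sets gives
\begin{equation}\label{union}
\Prob\bigl(S_j^*\ne S_j,\ j\text{ is $L$-regular},\ \eqref{unif}\text{ holds}\bigr)\le d^se^{-(1-o(1))\cH(L)}\to0.
\end{equation}
Regularity, defined before Lemma \ref{l:false}, is a condition on the cycles near $j$. As $L=o(\log d)$, it holds with probability tending to one, uniformly in $j$, by Lemma \ref{l:graph}.

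(b) Put $L=\frac12\log n+\log\log n$ and $D=\lceil L\rceil$. Since $H_n=O(\log d)$, \eqref{reg} shows that $D\le(\log d)^{2/3}$ eventually and that $e^{o(H_n)}=d^{o(1)}$. Enlarge the balls of Lemma \ref{l:flat}(b) to radius $3e^{-L}$ and make them disjoint. This gives $N\le e^{H_n}d^{o(1)}$ nonrandom \emph{cells} of diameter at most $6e^{-L}$. By Lemmas \ref{l:traj}(b) and \ref{l:graph}, $f_j$ lies in a cell with probability $1-o(1)$.

Let $\mathcal E$ consist of the marks and the sets $S_i$, $i\ne j$. Given $\mathcal E$, each possible value $S$ of $S_j$ determines a trajectory $f_j^S$ and a law $P_S$ of the data. We say that $S$ belongs to the cell containing $f_j^S$, if there is one. The quantity $\Lambda_j$ of Lemma \ref{l:traj}(d) is a function of $\mathcal E$, and $\E\Lambda_j\le C$ by the symmetry of the graph. So $\Lambda_j\le\sqrt{\log n}$ with probability $1-o(1)$. On this event, any two sets in the same cell satisfy
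\begin{equation}\label{tv}
\|P_S-P_{S'}\|_{TV}\le C\sqrt n\,\Lambda_je^{-L}\le C/\sqrt{\log n}.
\end{equation}

Let $Z(S)$ be the number of sets in the cell of $S$ which intersect $S$, with $Z(S)=1$ if $S$ has no cell. By Lemma \ref{l:traj}(d), every $S'$ in the cell of $S_j$ has $R_{\bm f,j}(S',\bt_j)\le L^Ce^{-L}$. At most $sd^{s-1}$ sets intersect $S_j$. Hence Lemma \ref{l:false}, applied with $L-C\log L$, gives
\[
\E\bigl[(Z(S_j)-1)\bm1\{j\text{ is $L$-regular}\}\bigr]\le d^{s-1+o(1)}e^{-H_n}.
\]
Thus $Z(S_j)\le z:=1+d^{s-1/2}e^{-H_n}$ with probability $1-o(1)$.

Given $\mathcal E$, replace $P_S$ by one common law for all $S$ in a cell. By \eqref{tv}, this changes the success probability of $\hat u$ by $o(1)$. For a given cell and a given node $u$, at most $z$ sets $S$ in the cell satisfy both $u\in S$ and $Z(S)\le z$, because any two of them intersect. Since $S_j$ is uniform given $\mathcal E$,
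\[
\Prob(\hat u\in S_j)\le o(1)+Nz\Big/\binom{d-1}s\le o(1)+d^{-\delta+o(1)}+d^{-1/2+o(1)}\to0.
\]
For the claim about fixed marks in Remark 2, use instead $N\le e^{CL^2}$ cells covering all possible trajectories (Lemma \ref{l:an}(c)) and the trivial bound $z=sd^{s-1}$. The bound \eqref{tv} does not depend on the design.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:rigid}]
An analytic change of variable $y\mapsto\psi(y)$ with $\psi'>0$ preserves (A1)--(A4). It is bi-Lipschitz, so it changes $\cH(L)$ by $O(L)$, by Lemma \ref{l:flat}(a). We may therefore make such changes freely. The same lemma gives $\cH(L)\le CL^2$.

For the lower bounds, consider the vector $([f_o]_0,\ldots,[f_o]_{K-1})$. Let $h_K$ be its differential entropy given all the parameters $\bt_v$, and let $\cW_K$ be the expected log-Jacobian defined in \eqref{WK}. By Lemma \ref{l:flat}(b), some $N\le\exp\{\cH(L)+CL\log^2L\}$ balls of radius $2e^{-L}$ have total mass $\pi\ge1-C/L$. Fix $\delta\in(0,1)$. By Lemma \ref{l:an}(b), when $f_o$ is in one of these balls, the vector lies in a fixed set of volume at most $N\exp\{C_\delta K^2-(1-\delta)KL\}$. It always lies in a set of volume $e^{CK^2}$. Conditioning does not increase entropy, so
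\[
h_K\le\log2+C_\delta K^2+\pi\{\log N-(1-\delta)KL\}.
\]
Combining this with Lemma \ref{l:ent}, we get
\begin{equation}\label{HW}
\cH(L)\ge(1-\delta)KL+\pi^{-1}\cW_K-C_\delta K^2-CL\log^2L.
\end{equation}

Suppose that the model is not linearizable. Lemma \ref{l:double} gives a sequence $K_i$ with $2K_i\le K_{i+1}\le3K_i$ and
\[
\frac{\min(\cW_{K_{i+1}},0)}{K_{i+1}^2}\ge\frac{\min(\cW_{K_i},0)}{K_i^2}-\frac{C\log^2K_i}{K_i}.
\]
The last terms are summable, so $\cW_{K_i}\ge-CK_i^2$. In \eqref{HW} take $\delta=1/2$ and $K=K_i\in[\epsilon L/3,\epsilon L]$, with $\epsilon$ a small constant. This gives $\cH(L)\ge cL^2$.

Suppose now that the model is linearizable, and take it to be linear. The lower bound in \eqref{crude}, inserted in \eqref{HW} with $K=\lfloor L/\log L\rfloor$, gives $\cH(L)\ge(\frac12-\delta-o(1))L^2/\log L$ for every $\delta$. Conversely, the coefficients of the linear system are bounded, so $|[f_o]_k|\le C^{k+1}/k!$. The Taylor series can thus be cut at some $K=(1+o(1))L/\log L$ with error at most $e^{-L}/2$. Round the remaining coefficients to multiples of $e^{-L}/(2K)$. This covers all trajectories by balls of radius $e^{-L}$, one of which has at least the average mass. Therefore
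\[
\cH(L)\le\sum_{k<K}\log\bigl(3+4Ke^LC^{k+1}/k!\bigr)=\bigl(\tfrac12+o(1)\bigr)L^2/\log L.
\]
Putting $L=\frac12\log n$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:bvm}]
Orders in probability refer to the joint law of the network, the data and the draw. By Theorem \ref{t:threshold}(a), $S_j^*=S_j$ with probability tending to one. By Lemmas \ref{l:traj}(b) and \ref{l:graph}, $(\bt_j,f_j,\bm f_{S_j})$ can be coupled with its counterpart at the root of the tree, so that the parameters agree and the curves differ by $o_P(1)$. Then (A5) and the compactness of $\Theta$ show that the following are bounded away from zero in probability: the distance from $\bt_j$ to the boundary of $\Theta$, the smallest eigenvalue of $\bm J_j$, and $\inf_{|\bm\eta-\bt_j|\ge\epsilon}R_{\bm f,j}(S_j,\bm\eta)$ for each $\epsilon>0$. By (A3), the same holds for the smallest eigenvalue of $\bm\Sigma$. Now \eqref{unif} gives $\bt_j^*-\bt_j=o_P(1)$.

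Let $g_i=f_{u_i}^*-f_{u_i}$. The residual vanishes at the truth, so Taylor expansion of the first order condition for $\bt_j^*$ and Lemma \ref{l:first} give
\[
\bm J_j(\bt_j^*-\bt_j)=\int_0^1\bm F_\theta\Bigl(g_0'-\sum_{i=0}^sF_ig_i\Bigr)w+O_P\bigl(\epsilon_n^2+|\bt_j^*-\bt_j|^2\bigr).
\]
Hence $\bt_j^*-\bt_j=O_P(\epsilon_n)$. Integration by parts yields $\sqrt n(\bt_j^*-\bt_j)=\sqrt n\sum_i\int\bm A_ig_i+o_P(1)$.

Insert the representation \eqref{rep}, whose notation we now use. The $\bm A_i$ are $O_P(1)$ multiples of functions in a fixed analytic class. So $\int\bm A_i\phi_k=\langle\bm A_i,\phi_k\rangle_n+O_P(m^3/n)$ uniformly in $k$, and $\|P_m\bm A_i-\bm A_i\|=o_P(1)$. Therefore
\[
\sqrt n(\bt_j^*-\bt_j)=\bm\mu_n+\sigma\sum_{i,k}Z_{u_ik}^*\langle\bm A_i,\phi_k\rangle_n+o_P(1).
\]
Given the network, the first two terms on the right are independent and centered normal, each with dispersion matrix $\sigma^2\bm\Sigma+o_P(1)$. The second is independent of the data. A nonsingular normal law gives uniformly small mass to thin neighborhoods of the boundaries of convex sets, and the assertion follows.
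\end{proof}

\begin{proof}[Proof of Theorem \ref{t:exact}]
(a) For $s\ge3$, Lemma \ref{l:graph} shows that all nodes are $L$-regular with probability tending to one. It remains to sum \eqref{union} over $j$.

(b) Use $L$, $D$ and the cells from the proof of Theorem \ref{t:threshold}(b), and the ancestor sets $T_D(v)$ of Lemma \ref{l:traj}. Call $v$ \emph{clean} if $T_{D+1}(v)$ is a tree and $\Lambda_v\le\sqrt{\log n}$. By Lemmas \ref{l:traj}(d) and \ref{l:graph}, with probability tending to one, at least $d/2$ nodes are clean and all out-degrees are at most $\log d$. Fix such a graph. Each set $T_{D+1}(v)$ meets at most $(s\log d)^{D+2}=d^{o(1)}$ others.

A \emph{move} is a pair $(j,S)$ such that the $s+1$ nodes of $\{j\}\cup S$ are clean and have disjoint sets $T_{D+1}$. There are at least $cd^{s+1}$ moves. Let $\bar f_j$ and $\bar f_j^S$ be the trajectories at $j$, truncated at depth $D+1$, before and after $S_j$ is replaced by $S$. The move \emph{succeeds} if they lie in the same cell. Given the mark of $j$, they are independent and identically distributed. By the Cauchy--Schwarz inequality, the probability of success is at least $1/(2N)$. The number $X$ of successful moves thus satisfies
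\[
\E X\ge d^{s+1-o(1)}e^{-H_n}\ge d^{\delta-o(1)}.
\]

To bound the variance, fix one move. A second move is independent of it unless their ancestor sets overlap, which happens for at most $d^{s+o(1)}$ second moves. For at most $d^{o(1)}$ of these, all $s+1$ ancestor sets meet those of the first move. Any other second move has an old or new parent $u$ such that $T_D(u)$ avoids the ancestor sets of the first move. The marks in $T_D(u)$ affect exactly one of the two trajectories compared in the second move. Given all other marks, Lemma \ref{l:traj}(c) shows that success confines $\bar f_u$ to a set of diameter $L^Ce^{-L}$. This has probability at most $e^{-H_n}d^{o(1)}$. Consequently
\[
\Var X\le\E X\bigl(d^{o(1)}+d^{s+o(1)}e^{-H_n}\bigr)=o\bigl((\E X)^2\bigr).
\]

Let $P_G$ be the law of the data given the graph and the marks. By Lemma \ref{l:traj}(b,d), with probability tending to one there are at least $d^{\delta/2}$ graphs $G'$ with $\|P_G-P_{G'}\|_{TV}\le\alpha_n:=C/\sqrt{\log n}$. Fix the marks. Let $\mathcal B$ be the set of graphs $G$ which have this property and satisfy $P_G(\hat G=G)\ge2\alpha_n$. If $\mathcal G$ is the set of all graphs, then
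\[
|\mathcal B|\,d^{\delta/2}\alpha_n\le\sum_{G'}\sum_GP_{G'}(\hat G=G)\le|\mathcal G|.
\]
Hence $\Prob(\hat G=G)\le o(1)+2\alpha_n+d^{-\delta/2}/\alpha_n\to0$.
\end{proof}

\section{Appendix}

Let $\cA$ be the class of functions which are real on $[0,1]$, and holomorphic and bounded by $M$ inside the Bernstein ellipse with foci $0,1$ and parameter $\rho>1$. Constants may depend on $\rho$ and $M$.

\begin{lemma}\label{l:an}
Let $g\in\cA$ and $L'\ge L\ge2$.
\begin{itemize}
\item[(a)] If $\|g\|_w\le e^{-L}$, then $\|g\|+\|g'\|\le L^Ce^{-L}$.
\item[(b)] If $\|g\|\le e^{-L}$ and $0<\delta<1$, then $|[g]_k|\le C_\delta^{k+1}e^{-(1-\delta)L}$ for all $k$.
\item[(c)] $\cA$ is covered by $e^{CL^2}$ balls of radius $e^{-L}$. Its intersection with any such ball is covered by $e^{CL'(L'-L+1)}$ balls of radius $e^{-L'}$.
\end{itemize}
\end{lemma}

\begin{proof}
The $k$th Chebyshev coefficient of $g$ is at most $2\min(\|g\|,M\rho^{-k})$ in absolute value \citep[Chapter 8]{trefethen2013}. So truncation at degree $K=\lceil CL\rceil$ approximates $g$ and $g'$ within $e^{-L}/4$. A polynomial $P$ of degree at most $K$ satisfies Markov's inequality $\|P'\|\le2K^2\|P\|$. Hence $|P|\ge\|P\|/2$ on an interval of length $1/(4K^2)$, and $\|P\|\le CK^2\|P\|_w$. This gives (a). Part (c) follows from truncation and the volume bound for covering a ball in a normed space of dimension $O(L')$. For (b), bound the $k$th coefficient by $2e^{-(1-\delta)L}M^\delta\rho^{-\delta k}$, sum the series on the ellipse with parameter $\rho^{\delta/2}$, and apply Cauchy's estimate at $0$.
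\end{proof}

The next lemma describes how perturbations travel through the network. Let $T_D(v)$ be the set of starting points of directed walks of length at most $D$ which end at $v$. We say that it is a tree if distinct walks have distinct starting points. In that case the \emph{truncated trajectory} $\bar f_v$ is obtained by holding the nodes at depth $D$ at their initial values. It depends only on the marks in $T_D(v)$. For two solutions $\bm f$ and $\tilde{\bm f}$, write $\Delta_v=|f_v-\tilde f_v|$.

\begin{lemma}\label{l:traj}
\begin{itemize}
\item[(a)] On any finite or countable graph with $s$ parents per node, \eqref{ode} has a unique solution with $f_v(t)\in I_t$. All trajectories, truncated trajectories, residuals $f_j'-F(f_j,\bm f_S,\bm\eta)$ and their differences lie in one class $\cA$. As a function of the initial values, $[f_v]_k$ is holomorphic and bounded by $C^{k+1}$ when each of them ranges over a fixed complex neighborhood of $I_0$.
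\item[(b)] If $T_D(v)$ is a tree, then $\|f_v-\bar f_v\|\le C^D/D!$. Given the graph, $\bar f_v$ can be coupled with a function of law $Q$ within the same distance. For $D\ge L$ and large $L$, this distance is at most $e^{-2L}$.
\item[(c)] Let two solutions have the same mark and the same parents at $v$, and let $u\in S_v$. If $\|\Delta_x\|\le e^{-L}$ for $x=v$ and for all $x\in S_v\setminus\{u\}$, where $L\ge2$, then $\|\Delta_u\|\le L^Ce^{-L}$.
\item[(d)] There are numbers $\Lambda_j$, with $\Lambda_j$ depending only on $(S_i)_{i\ne j}$ and $\sum_j\Lambda_j\le Cd$, for which the following holds. If $\tilde{\bm f}$ results from replacing $S_j$ by $S$, the two laws of the data differ in total variation by at most $C\sqrt n\Lambda_j\|\Delta_j\|$. If also $\|\Delta_j\|\le e^{-L}$ with $L\ge2$, then $R_{\bm f,j}(S,\bt_j)\le L^Ce^{-L}$.
\end{itemize}
\end{lemma}

\begin{proof}
If $v$ has the same mark and parents in two solutions, Gronwall's inequality gives
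\begin{equation}\label{gron}
\Delta_v(t)\le C_0\int_0^t\sum_{u\in S_v}\Delta_u.
\end{equation}
Starting from constant functions, repeatedly solve each equation with the previous iterate as input. By (A2) and \eqref{gron}, the iterates converge to the unique solution. The complex Picard iteration in $\ell^\infty$ extends it to a disc of fixed radius about each $t\in[0,1]$, on which it stays close to $\bm f(t)$. At $t=0$ the same iteration applies to complex initial values near $I_0$. This and Cauchy's estimate prove (a). Iterating \eqref{gron} $D$ times, in the graph and in the infinite tree, proves (b).

For (c), subtract the two equations at $v$. By (A3),
\[
c\Delta_u\le|f_v'-\tilde f_v'|+C\Delta_v+C\sum_{x\in S_v\setminus\{u\}}\Delta_x,
\]
and Lemma \ref{l:an}(a) applies.

For (d), let $N_k(j,v)$ count the directed walks of length $k$ from $j$ to $v$ which do not return to $j$. Iterating \eqref{gron} and stopping at $j$ gives $\|\Delta_v\|\le\|\Delta_j\|\sum_kC_0^kN_k(j,v)/k!$. Put $\Lambda_j=\sum_{v,k}C_0^kN_k(j,v)/k!$. Since $\sum_jN_k(j,v)\le s^k$, we have $\sum_j\Lambda_j\le Cd$ and $\max_v\|\Delta_v\|\le C\|\Delta_j\|$. The two mean vectors of the data are at Euclidean distance at most $\sqrt n\Lambda_j\|\Delta_j\|$, which gives the bound on the total variation. The bound on $R$ follows from the equation for $\tilde f_j$ and Lemma \ref{l:an}(a).
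\end{proof}

Let $G(j,r)$ be the subgraph induced by the nodes within distance $r$ of $j$. Distances and cycles ignore directions, and two opposite edges count as a cycle.

\begin{lemma}\label{l:graph}
Let $r=o(\log d)$. For each $j$, $G(j,r)$ is a tree with probability $1-d^{-1+o(1)}$ or more. With probability tending to one, every $G(j,r)$ has at most one cycle and every out-degree is at most $\log d$.
\end{lemma}

\begin{proof}
Any $k$ given edges are present with probability at most $\{s/(d-1)\}^k$. Consider a breadth-first spanning tree of $G(j,r)$. One extra edge yields a connected subgraph containing $j$ with $k\le2r+1$ nodes and $k$ edges. Two extra edges yield a connected subgraph with $k\le4r+1$ nodes and $k+1$ edges. There are at most $C^k$ rooted oriented shapes of either kind. In both cases the expected number of such subgraphs is at most $C^{r+1}/d$. Finally, a given out-degree is at least $k$ with probability at most $s^k/k!$.
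\end{proof}

The following lemma is the reason that the thresholds are sharp. At least $\frac12e^{\cH(L)}$ balls of radius $e^{-L}$ are needed to cover half of $Q$. Part (b) shows that about this many cover nearly all of it.

\begin{lemma}\label{l:flat}
\begin{itemize}
\item[(a)] For $L'\ge L\ge2$, we have $\cH(L)\le CL^2$ and $0\le\cH(L')-\cH(L)\le CL'(L'-L+1)$.
\item[(b)] For large $L$, there are at most $\exp\{\cH(L)+CL\log^2L\}$ balls of radius $2e^{-L}$ whose union has $Q$-mass at least $1-C/L$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) follows from Lemma \ref{l:an}(c). For (b), let $\ell=\lceil3\log_sL\rceil$. The tree has $N=s^\ell\ge L^3$ nodes at depth $\ell$, and their trajectories are independent with law $Q$. Let $L'=L+C_1\log^2L$ with $C_1$ large. Suppose that two configurations of marks differ only in the subtree of one such node $v$, and that their root trajectories are within $2e^{-L'}$. Applying Lemma \ref{l:traj}(c) $\ell$ times shows that their trajectories at $v$ are within $e^{-L}$.

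Put $q=e^{-\cH(L')}$. Call $g$ \emph{light} if the ball of radius $e^{-L}$ about $g$ has mass at most $q/(2N)$. Let $\alpha$ be the mass of the light functions. Fix a ball $B$ of radius $e^{-L'}$. Given the marks outside the subtree of $v$, the values of $f_v$ for which $f_o\in B$ form a set of diameter at most $e^{-L}$. If this set contains a light function, its mass is at most $q/(2N)$. Hence
\[
Q(B)\le\Prob(\text{no $f_v$ at depth $\ell$ is light})+\sum_v\Prob(f_o\in B,\ f_v\text{ is light})\le e^{-\alpha N}+q/2.
\]
The supremum of the left side over $B$ is $q$. So $\alpha N\le\cH(L')+\log2\le CL^2$, and $\alpha\le C/L$.

Take a maximal set of functions which are not light and whose mutual distances exceed $2e^{-L}$. The balls of radius $e^{-L}$ about them are disjoint, so there are at most $2N/q$ of them. The balls of twice this radius cover all functions which are not light. By (a), $2N/q$ satisfies the stated bound.
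\end{proof}

We now bound the probability that a false parent set fits. The candidates may be close relatives of $j$, so their trajectories can be dependent. With $D=\lceil L\rceil$ and $r=(2s+1)(2D+2)$, call $j$ \emph{$L$-regular} if $G(j,r)$ is a tree, or if $s\ge3$ and $G(j,r)$ has one cycle.

\begin{lemma}\label{l:false}
If $L$ is large, $j$ is $L$-regular and $S\ne S_j$, then
\[
\Prob\Bigl(\inf_{\bm\eta\in\Theta}R_{\bm f,j}(S,\bm\eta)\le e^{-L}\Bigm|G\Bigr)\le\exp\{-\cH(L)+CL\log L\}.
\]
\end{lemma}

\begin{proof}
Let $V=\{j\}\cup S_j\cup S$. Form the union of all directed walks of length at most $D+1$ which end in $V$, and let $U$ be its component containing $j$. Then $U\subseteq G(j,r)$. Repeatedly delete from $U$ the leaves which are not in $V$. In the graph that remains, $\sum_x(\deg x-2)$ equals $-2$ if $U$ is a tree and $0$ if $U$ has one cycle.

Suppose that no edge entering a node of the symmetric difference $S\triangle S_j$ was deleted. The node $j$ contributes at least $s-2$ to the sum. Each node of $S_j\setminus S$ contributes at least $s-1$, and there is such a node. The at most $s-1$ nodes of $S_j\cap S$ contribute at least $-1$ each. All other contributions are nonnegative. The sum is then at least $s-2$, which contradicts regularity.

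So an edge $u\to v$ with $v\in S\triangle S_j$ was deleted. Removing this edge from $U$ leaves $u$ in a tree which contains no node of $V$. It follows that $T=T_D(u)$ is a tree, and that every directed walk of length at most $D+1$ from $T$ to $V$ uses the edge $u\to v$.

Consider two configurations of marks which differ only on $T$. Let $x\ne v$ belong to $V$ or to $S_v\setminus\{u\}$. Iterate \eqref{gron} from $x$, stopping at $v$ or after $D$ steps. By the preceding paragraph no node of $T$ is met, so
\begin{equation}\label{causal}
\Delta_x(t)\le C\int_0^t\Delta_v+e^{-2L}.
\end{equation}
Fix $\bm\eta$, and suppose that in both configurations the residual
\[
\Phi=F(f_j,\bm f_{S_j},\bt_j)-F(f_j,\bm f_S,\bm\eta)
\]
has $\|\Phi\|_w\le2e^{-L}$. By Lemma \ref{l:an}(a), $\|\Phi\|\le L^Ce^{-L}$ in both. The function $f_v$ occurs in exactly one of the two terms of $\Phi$. So (A3) and \eqref{causal} give
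\[
c\Delta_v(t)\le L^Ce^{-L}+C\int_0^t\Delta_v.
\]
By Gronwall's inequality, $\|\Delta_v\|\le L^Ce^{-L}$. Then \eqref{causal} and Lemma \ref{l:traj}(c) give $\|\Delta_u\|\le L^Ce^{-L}$.

Thus, given the marks outside $T$, the event $\|\Phi\|_w\le2e^{-L}$ confines $\bar f_u$ to a set of diameter $L^Ce^{-L}$. By Lemma \ref{l:traj}(b), its probability is at most $e^{-\cH(L-C\log L)}$. Finally, $R$ is Lipschitz in $\bm\eta$, so a union bound over a net of $e^{CL}$ points of $\Theta$ suffices. Lemma \ref{l:flat}(a) completes the proof.
\end{proof}

The next lemma controls the first step. Let $\langle g,h\rangle_n=n^{-1}\sum_lg(t_l)h(t_l)$. Let $\phi_1,\ldots,\phi_m$ be an orthonormal basis, for this inner product, of the polynomials of degree less than $m$, and let $P_m$ be the projection onto their span. Then
\begin{equation}\label{rep}
f_j^*=c_nP_mf_j+\frac\sigma{\sqrt n}\sum_{k=1}^m\bigl(c_nZ_{jk}+c_n^{1/2}Z_{jk}^*\bigr)\phi_k,\qquad Z_{jk}=\frac1{\sigma\sqrt n}\sum_l\varepsilon_{l,j}\phi_k(t_l),
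\end{equation}
where the $Z_{jk}^*$ are independent standard normal variables, independent of the network and the data.

\begin{lemma}\label{l:first}
The function $c_nP_mf_j-f_j$ and its derivative are $O(n^{-1})$, uniformly in $j$. If $\log d=O((\log n)^2)$, then with probability tending to one,
\[
\max_j\bigl(\|f_j^*-f_j\|+\|(f_j^*-f_j)'\|\bigr)\le n^{-1/2}(\log n)^8.
\]
\end{lemma}

\begin{proof}
As in Lemma \ref{l:an}, a polynomial $P$ of degree less than $m$ has $|P|\ge\|P\|/2$ at $cn/m^2$ or more design points. Hence $\|P\|+\|P'\|\le Cm^3\langle P,P\rangle_n^{1/2}$. The Chebyshev truncation approximates $f_j$ and $f_j'$ within $C\rho^{-m/2}$, which is smaller than every power of $n^{-1}$. This gives the first claim. For the second, a $\chi^2_m$ variable exceeds $5(\log n)^3$ with probability at most $e^{-(\log n)^3}$ for large $n$. Take a union bound over $j$ in \eqref{rep}.
\end{proof}

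The last two lemmas concern the infinite tree. Let $\vartheta$ denote the collection of all $\bt_v$, and let $\E_\xi$ denote expectation given $\vartheta$. For power series $g_1,\ldots,g_K$, let $W(g_1,\ldots,g_K)$ be the determinant of their first $K$ Taylor coefficients. For a set $Z$ of $K$ nodes in the subtree of $v$, put $W_v(Z)=W(\partial_zf_v:z\in Z)$, where $\partial_z=\partial/\partial\xi_z$. This is the Jacobian of the map from $(\xi_z)_{z\in Z}$ to $([f_v]_0,\ldots,[f_v]_{K-1})$. It vanishes unless every node of $Z$ is at depth less than $K$ from $v$. Define
\begin{equation}\label{WK}
\cW_K(\vartheta)=\max_{|Z|=K}\E_\xi\log|W_o(Z)|,\qquad \cW_K=\E\,\cW_K(\vartheta).
\end{equation}

Let $F_i^v(t)$ denote $F_i$ evaluated along $(f_v,\bm f_{S_v},\bt_v)$, and similarly for second derivatives. Let $\cV_vg$ solve $y'=F_0^vy+g$ with $y(0)=0$. If $z$ is in the subtree of the $i$th parent $u$ of $v$, then $\partial_zf_v=\cV_v(F_i^v\partial_zf_u)$. Also $\partial_vf_v=1+O(t)$. Multiplication and $\cV_v$ act triangularly on Taylor coefficients, so
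\begin{equation}\label{tri}
\begin{aligned}
W(\chi g_1,\ldots,\chi g_K)&=\chi(0)^KW(g_1,\ldots,g_K),\\
W(\partial_vf_v,\cV_vg_1,\ldots,\cV_vg_K)&=W(g_1,\ldots,g_K)/K!.
\end{aligned}
\end{equation}
By (A3), for $K$ nodes $Z$ in the subtree of a parent $u$ of $v$,
\begin{equation}\label{chain}
|W_v(Z\cup\{v\})|\ge c^K|W_u(Z)|/K!.
\end{equation}
Hadamard's inequality gives $|W_o(Z)|\le e^{CK^2}$. Applying \eqref{chain} along a path, and then once only, we obtain for $K\ge2$
\begin{equation}\label{crude}
-\tfrac12K^2\log K-CK^2\le\cW_K(\vartheta)\le CK^2,\qquad \cW_{K+1}\ge\cW_K-CK\log K.
\end{equation}
Recall that $h_K$ is the conditional differential entropy of $([f_o]_0,\ldots,[f_o]_{K-1})$ given $\vartheta$.

\begin{lemma}\label{l:ent}
For $K\ge2$, $h_K\ge\cW_K-CK\log K$.
\end{lemma}

\begin{proof}
Fix $\vartheta$ and a maximizing set $Z$. Fix also the initial values outside $Z$, and let $\Psi:I_0^K\to\mathbb R^K$ be the map with Jacobian $W_o(Z)$. We claim that for $\lambda\ge K^2$, each point has at most $(C\lambda)^K$ preimages at which $|W_o(Z)|\ge e^{-\lambda}$.

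Let $\bm x$ be such a preimage. By Lemma \ref{l:traj}(a), the first two derivatives of $\Psi$ are bounded by $C^K$ on a slightly larger cube. So these derivatives and $\Psi'(\bm x)^{-1}$ have norm at most $A=e^{C_1\lambda}$, with $C_1$ large. On the ball of radius $A^{-3}$ about $\bm x$, the matrix $\Psi'(\bm x)^{-1}\Psi'$ is within $A^{-1}$ of the identity. Hence $\Psi$ is injective there, and the preimages in question are at least $A^{-3}$ apart. Truncate the tensor Chebyshev series of $\Psi$ on the larger cube at total degree $C\lambda$. This gives a polynomial map $\tilde\Psi$ within $A^{-6}$ of $\Psi$ in the $C^1$ norm. The map
\[
\bm y\mapsto\bm y-\Psi'(\bm x)^{-1}\{\tilde\Psi(\bm y)-\Psi(\bm x)\}
\]
is a contraction of the ball of radius $A^{-3}/3$ about $\bm x$ into itself. Its fixed point is a nonsingular solution of $\tilde\Psi(\bm y)=\Psi(\bm x)$. Distinct preimages give distinct solutions, so B\'ezout's theorem proves the claim.

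Now let all initial values be random and put $\Lambda=\lceil-\log|W_o(Z)|\rceil$. By \eqref{crude} and the bound $|W_o(Z)|\le e^{CK^2}$, we have $\E_\xi|\Lambda|\le CK^3$. So the integer variable $\Lambda$ has entropy at most $C\log K$. By the claim and the change of variables formula, the joint density of the coefficient vector and $\Lambda$ is at most $e^\lambda\{C(K^2+|\lambda|)\}^K$ on $\{\Lambda=\lambda\}$. The entropy of the vector is at least the joint entropy minus that of $\Lambda$. By Jensen's inequality, it is therefore at least $-\E_\xi\Lambda-CK\log K$. Averaging over $\vartheta$ gives the result.
\end{proof}

The final lemma is where nonlinearity is used.

\begin{lemma}\label{l:double}
Suppose that the model is not linearizable. After a change of the state variable if necessary, for every large $K$ there is $K'\in[2K,3K]$ with
\[
\cW_{K'}\ge4\cW_K-CK\log^2K.
\]
\end{lemma}

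\begin{proof}
Consider a node $v$ with distinct parents $u$ and $u'$, in positions $i$ and $i'$. Let $x$ and $x'$ be distinct parents of $u$, in positions $a$ and $b$. The subtrees of $x$ and $u'$ will each supply about $K$ variables for the Jacobian. The randomness of $f_{x'}$ will keep the two groups of columns apart. Put $z_l=[f_{x'}]_l$ and $\chi=F_i^v/F_{i'}^v$. For a power series $p_k=t^k+O(t^{k+1})$ which does not depend on the subtree of $x'$, let
\[
\eta_k=\cV_u(F_a^up_k),\qquad q_k=\chi\eta_k.
\]

\emph{Step 1: the dependence of $q_k$ on $f_{x'}$.} Change $f_{x'}$ by $\zeta t^l+O(t^{l+1})$, where $l\ge1$, keeping the marks outside its subtree fixed. In this step $\Delta$ denotes the resulting signed change, and a tilde denotes the new value. We show that, for suitable positions, there is $\tau\in\{1,2,3\}$ such that
\begin{equation}\label{slope}
\Delta q_k=\gamma(k,l)\,\zeta\,t^{k+l+\tau}+O(t^{k+l+\tau+1}),
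\end{equation}
with an explicit slope $\gamma$. In all leading coefficients below, functions are evaluated at $t=0$. We have $\Delta f_v=O(t^{l+2})$ and
\[
\Delta f_u=\frac{F_b^u\zeta}{l+1}t^{l+1}+O(t^{l+2}),\qquad \eta_k=\frac{F_a^u}{k+1}t^{k+1}+O(t^{k+2}).
\]
We also have the exact identities
\[
(\Delta\eta_k)'=\tilde F_0^u\,\Delta\eta_k+(\Delta F_0^u)\eta_k+(\Delta F_a^u)p_k,\qquad \Delta q_k=\tilde\chi\,\Delta\eta_k+(\Delta\chi)\eta_k.
\]
In the following cases, parameters range over the support of $\nu$.

\emph{Case I: $F_{ab}(\cdot,\bt)\not\equiv0$ for some $\bt$ and some distinct $a,b\ge1$.} The leading term comes from $\Delta F_a^u=F_{ab}^u\zeta t^l+O(t^{l+1})$. So \eqref{slope} holds with
\[
\tau=1,\qquad\gamma(k,l)=\frac{\chi F_{ab}^u}{k+l+1}.
\]

If Case I does not apply, consider
\[
\Gamma_{a,i}=F_{0a}^u/F_a^u+F_{ii}^v/F_i^v\qquad\text{at }t=0.
\]
For fixed $(\bt_v,\bt_u)$, this is an analytic function of the initial values at $v$, at its parents and at the parents of $u$.

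\emph{Case II: Case I does not apply, and $\Gamma_{a,i}\not\equiv0$ for some $a$, $i$ and $(\bt_v,\bt_u)$.} Choose any $b\ne a$ and $i'\ne i$. To leading order, $\Delta F_a^u=F_{0a}^u\Delta f_u$, $\Delta F_0^u=F_{0b}^u\zeta t^l$ and $\Delta\chi=\chi(F_{ii}^v/F_i^v)\Delta f_u$. Collecting terms gives \eqref{slope} with
\[
\tau=2,\qquad\gamma(k,l)=\frac{\chi F_a^uF_b^u}{(k+1)(l+1)}\bigl\{\lambda\Gamma_{a,i}+(1-\lambda)\Gamma_{b,i}\bigr\},\qquad\lambda=\frac{k+1}{k+l+2}.
\]

\emph{Case III: neither of the above.} Every $\Gamma_{a,i}$ vanishes for initial values in $I_0$, and hence, by analyticity, for initial values in $I$. Its two summands have only the variable $\xi_u$ in common. So there is one analytic function $\kappa$ with $F_{0a}/F_a=\kappa(y_0)$ and $F_{aa}/F_a=-\kappa(y_a)$, for all $a\ge1$ and all $\bt$. Let $\psi''=-\kappa\psi'$ with $\psi'>0$. Then all partial derivatives of $\psi'(y_0)F_a/\psi'(y_a)$ in $\bm y$ vanish. After the change of variable $\psi$, we therefore have
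\[
F=g(y_0,\bt)+\sum_{k=1}^sa_k(\bt)y_k.
\]
The model is not linearizable, so $F_{00}(\cdot,\bt)\not\equiv0$ for some $\bt$. Now $\chi$ and $F_a^u$ are constants, and $\Delta F_0^u=F_{00}^u\Delta f_u$ to leading order. So \eqref{slope} holds with
\[
\tau=3,\qquad\gamma(k,l)=\frac{\chi F_a^uF_b^uF_{00}^u}{(k+1)(l+1)(k+l+3)}.
\]

\emph{Step 2: the slopes are not too small.} For $r\in\{0,1,2,3\}$ and $0\le k<K$, put $l_k=2K-1+r-2k\ge1$. Call $(\bt_v,\bt_u)$ \emph{$r$-good} if
\begin{equation}\label{good}
\E_\xi\log|\gamma(k,l_k)|\ge-C_2\log K\qquad\text{for all }k<K.
\end{equation}
We claim that there are $C_2$ and $\pi_0>0$ such that, for each $K\ge2$ and each parity, some $r$ of that parity makes the pair $r$-good with probability at least $\pi_0$.

The non-vanishing condition in each case is open in $(\bt_v,\bt_u)$, so it has positive probability. Fix a pair which satisfies it. It is enough to prove \eqref{good}, for each $K$ and one $r$ of each parity, with a constant depending on the pair but not on $K$. Indeed, that constant is at most some $C_2$ on a set of pairs of probability $2\pi_0>0$, and there are two values of $r$ of each parity.

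On the unit sphere of a finite-dimensional space of functions analytic near a compact cube, the integral of $|\log|\Gamma||$ over the cube is bounded. This follows from compactness and the Weierstrass preparation theorem, since locally $\Gamma$ is a unit times a monic polynomial in one linear coordinate. As the initial values have bounded density, $\E_\xi\log|\Gamma|\ge\log\sup|\Gamma|-C$ on such a space. This settles Cases I and III. It also settles Case II, unless $\lambda_0\Gamma_{a,i}+(1-\lambda_0)\Gamma_{b,i}\equiv0$ for some $\lambda_0\in[0,1]$.

In that event the expression in braces equals $(\lambda-\lambda_0)(\Gamma_{a,i}-\Gamma_{b,i})$, and the second factor is not identically zero. So we need $|\lambda-\lambda_0|\ge c/K$ at all the points $(k,l_k)$. This is clear if $\lambda_0$ is $0$ or $1$. Otherwise put $\omega=\lambda_0/(1+\lambda_0)\in(0,\frac12)$, so that
\[
\lambda-\lambda_0=\frac{(1+\lambda_0)\{k+1-\omega(2K+r+2)\}}{2K+r+1-k}.
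\]
The two values of $\omega(2K+r+2)$ for a given parity differ by $2\omega\in(0,1)$. One of them is thus at distance at least $\frac12\min(2\omega,1-2\omega)$ from the integers. The claim follows.

\emph{Step 3: factorization of the Jacobian.} Fix $r$ and condition on an $r$-good value of $(\bt_v,\bt_u)$. The subtrees of $x$, $x'$ and $u'$ are still independent copies of the tree. Let $K_1=K+\tau+r$. Let $Z$ and $Z'$ be maximizing sets in \eqref{WK}, of sizes $K$ and $K_1$, for the subtrees of $x$ and $u'$ respectively. Their Jacobians are nonzero almost surely, by \eqref{crude}.

A linear change of columns with determinant $1/W_x(Z)$ turns $(\partial_zf_x)_{z\in Z}$ into series $p_k=t^k+O(t^K)$, $0\le k<K$. These depend only on the subtree of $x$. By \eqref{tri},
\[
|W_v(\{v\}\cup Z\cup Z')|=\frac{|F_{i'}^v(0)|^{K+K_1}}{(K+K_1)!}\,|W_x(Z)|\,\bigl|W\bigl(q_0,\ldots,q_{K-1},(\partial_zf_{u'})_{z\in Z'}\bigr)\bigr|.
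\]
Eliminate the first $K_1$ rows of the last determinant by means of the columns indexed by $Z'$. Its absolute value becomes $|W_{u'}(Z')|\,|\det\bm M|$, where
\[
M_{h,k}=[q_k]_h-\sum_{h'<K_1}\beta_{h,h'}[q_k]_{h'},\qquad K_1\le h<K_1+K,\quad0\le k<K,
\]
and the $\beta_{h,h'}$ depend only on the subtree of $u'$.

Let $\bm M^{(k)}$ be the square submatrix with columns $k,\ldots,K-1$ and rows $K_1,\ldots,K_1+K-1-k$. Put $\det\bm M^{(K)}=1$. The last row of $\bm M^{(k)}$ has index $k+l_k+\tau$. By \eqref{slope}, no entry of $\bm M^{(k)}$ depends on $z_l$ for $l>l_k$. Only the entry in the last row and first column depends on $z_{l_k}$, and it is affine in $z_{l_k}$ with slope $\gamma(k,l_k)$. The cofactor of this entry is $\pm\det\bm M^{(k+1)}$. Hence
\begin{equation}\label{factor}
|\det\bm M^{(k)}|=|\gamma(k,l_k)|\,|\det\bm M^{(k+1)}|\,|z_{l_k}-\alpha_k|,
\end{equation}
where $\alpha_k$ is a function of $z_0,\ldots,z_{l_k-1}$ and the marks outside the subtree of $x'$. By Lemma \ref{l:ent}, $z_{l_k}$ has a conditional density. So downward induction on $k$ shows that all these determinants are nonzero almost surely, and $\alpha_k$ is well defined.

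\emph{Step 4: the last factor is controlled by entropy.} Let $h_0=0$ and $e_l=h_{l+1}-h_l$. This is the entropy of $z_l$ given $z_0,\ldots,z_{l-1}$, the parameters and the marks outside the subtree of $x'$. For $l\le3K$ we have $|z_l|\le B:=C^K$, so that $e_l\le CK$. Lemma \ref{l:ent} and \eqref{crude} give $|e_l|\le CK^3$.

To bound $|z_{l_k}-\alpha_k|$ from below, we may assume that $|\alpha_k|\le B$. Compare the conditional density of $z_{l_k}$ with the density proportional to $|z-\alpha_k|^{\epsilon-1}$ on $|z-\alpha_k|\le2B$. Nonnegativity of the Kullback--Leibler divergence gives
\[
e_{l_k}\le(1-\epsilon)\,\E\log|z_{l_k}-\alpha_k|+\epsilon\log(2B)+\log(2/\epsilon).
\]
With $\epsilon=K^{-3}$, we get $\E\log|z_{l_k}-\alpha_k|\ge e_{l_k}-C\log K$. Now use \eqref{factor}, \eqref{good} and the bound $\cW_{K_1}\ge\cW_K-CK\log K$ from \eqref{crude}. Given any $r$-good pair, they yield
\begin{equation}\label{gadget}
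\E\log|W_v(\{v\}\cup Z\cup Z')|\ge2\cW_K+\sum_{k<K}e_{l_k}-CK\log K.
\end{equation}

\emph{Step 5: conclusion.} Step 2 provides one even and one odd value of $r$. The two sets $\{l_k\}$ are disjoint and together contain all but three of the numbers $0,\ldots,2K+2$. Since $e_l\le CK$, one of these two values of $r$ satisfies
\[
\sum_{k<K}e_{l_k}\ge\tfrac12h_{2K+3}-CK.
\]
Fix this $r$. Put $\ell=\lceil\log_2K\rceil$ and $K'=K+K_1+1+\ell$, so that $2K+3\le K'\le3K$ for large $K$.

Among the nodes at depth $\ell$, choose the first $v$ for which $(\bt_v,\bt_u)$ is $r$-good. There are at least $K$ such nodes and their pairs are independent, so a good one exists except with probability $(1-\pi_0)^K$ or less. The choice does not involve the subtrees of $x$, $x'$ and $u'$, nor any initial value. Thus \eqref{gadget} applies to $v$. Pass from $v$ to the root by $\ell$ applications of \eqref{chain}, and use \eqref{crude} on the exceptional event. This gives
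\[
\cW_{K'}\ge2\cW_K+\tfrac12h_{2K+3}-CK\log^2K.
\]
Finally, the bound $e_l\le CK$ and Lemma \ref{l:ent} give $h_{2K+3}\ge h_{K'}-CK\log K\ge\cW_{K'}-CK\log K$. Since $\cW_{K'}$ is finite, we may subtract $\frac12\cW_{K'}$ from both sides, which proves the lemma.
\end{proof}

\end{document}
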